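# Completing Deterministically Recognizable Tree Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every deterministically recognizable tree series over a commutative semifield is the Hadamard product of a Boolean series and the series of a deterministic all-accepting weighted tree automaton (wta), which we call a completion. It was observed in [Maletti: *Learning Deterministically Recognizable Tree Series — Revisited*, CAI 2007] that the size of a completion depends on guessed coefficients. We ask for the best guess. Our main result is a polynomial-time algorithm that minimizes an arbitrary deterministic wta up to a finite-valued factor; for real weights, this means up to a bounded ratio. Over semifields without nontrivial roots of unity, it yields a minimal exact completion, which is essentially unique, whenever there is one final state, no dead tree, and a symbol of rank at least 2. If any one of these three conditions is dropped, the optimum is NP-hard to approximate within $n^{1-\varepsilon}$. As a by-product, deterministic limit-average automata can be minimized in polynomial time.

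## 1 Introduction

We study how the zeros of a tree series should be filled in if the result is to be recognized by a small automaton that has only final states. A tree series $\psi$ assigns to every tree a coefficient from a commutative semifield, and our automata are deterministic bottom-up weighted tree automata (for short: wta). A wta is *all-accepting* if all its states are final. A *completion* of $\psi$ is a deterministic all-accepting wta that agrees with $\psi$ wherever $\psi$ is nonzero.

Completions arose in Angluin's model of query learning [1]. Drewes and Vogler [4] gave a learner for all-accepting wta and pointed out that every deterministically recognizable series factors into the series of a completion and a Boolean series. Maletti [7, Sect. 4] objected that the missing coefficients must be guessed, that the guess affects the number of states, and that the product of the two resulting automata need not be minimal. He showed that filling in the coefficient 1 can even destroy deterministic recognizability, and he avoided completions by learning $\psi$ directly. To our knowledge, the question that remains has not been asked: *how small can a completion be, and can a smallest one be found?*

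We first allow the second factor to take finitely many values instead of only 0 and 1. A tree is *dead* if it is not a subtree of any tree with nonzero coefficient. Our answer has three parts.

1. For every deterministic wta, we compute in polynomial time a deterministic wta with the fewest states and transitions that recognizes the same series up to a nonzero finite-valued factor (Theorems 13 and 18). This solves the relaxed problem for completions that vanish on dead trees.
2. Suppose that 1 is the only root of unity, as in the nonnegative reals and the tropical semifields. If there is one final state, no dead tree, and a symbol of rank at least 2, then we obtain a minimal exact completion. It is unique up to one scalar per state, and its product with the minimal Boolean automaton is minimal (Theorem 14).
3. Without any one of these three conditions, the problem is NP-hard even to approximate. So is the relaxed problem if dead trees may receive arbitrary coefficients (Theorem 20).

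In particular, the problem in the second part is easy for trees and hard for strings.

Let us compare the first result with earlier work. Exact minimization rests on the Myhill-Nerode theorem of [2] and is efficient [8, 5]. Hyper-minimization [9] permits arbitrary errors on finitely many trees, whereas we permit finitely many error values on arbitrarily many trees. The problem of deciding whether two given string automata have a bounded ratio is studied in [3]. The closest work is that of Michaliszyn and Otop [10], who minimize a deterministic limit-average automaton among the equivalent automata that are structurally similar to it. The string case of our algorithm removes that restriction (Corollary 19).

Two new difficulties arise. First, a bounded error made on a subtree becomes unbounded if the subtree is repeated. We therefore define our congruence by contexts with many holes. Second, the index of this congruence can be smaller than the required number of states. We show that this is caused only by trees that cannot be repeated, and that such subtrees lie on boundedly many paths. Along these paths we push weights [11, 5], using the bias of a Markov reward chain [13] as the pushing potential. This potential turns bounded differences into equalities.

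Sect. 2 fixes notation, and Sect. 3 introduces wta and completions. In Sect. 4 we give the construction and prove its optimality. Sect. 5 contains two examples, and Sect. 6 establishes the running time and the hardness results.

## 2 Preliminaries

Let $\Sigma=(\Sigma_k)_{k\in\mathbb N}$ be a ranked alphabet and $T_\Sigma$ the set of $\Sigma$-trees. A *multicontext* is a tree $c$ that may also contain an additional nullary symbol $\Box$, the *hole*. We write $|c|$ for the number of holes and $c[t]$ for the result of replacing all of them by $t$. A *context* has exactly one hole, and $c^j$ is the $j$-fold composition of a context $c$. A mapping is *finite-valued* if its image is finite. A *terminal set* of a finite directed multigraph is a strongly connected component that no edge leaves.

Throughout, $\mathcal A=(A,+,\cdot,0,1)$ is a commutative semifield, so $A\setminus\{0\}$ is an abelian group under multiplication. Its elements of finite order are the *roots of unity*. Let $\Gamma$ be the quotient of $A\setminus\{0\}$ by the roots of unity, written additively, and let $\log\colon A\setminus\{0\}\to\Gamma$ be the quotient map. For the real field, this is the logarithm of the absolute value. The group $\Gamma$ is torsion-free, so the integer multiples of a nonzero element are pairwise distinct. We regard $\Gamma$ as a subgroup of the rational vector space $V=\Gamma\otimes\mathbb Q$.

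A *tree series* is a mapping $\psi\colon T_\Sigma\to A$. We write $(\psi,t)$ for $\psi(t)$ and $\operatorname{supp}(\psi)$ for the set of trees with nonzero coefficient. The subtrees of these trees are *live*, and all other trees are *dead*. The Hadamard product of two series is their pointwise product.

## 3 Weighted Tree Automaton and Completion

Since we use only deterministic wta, we describe them directly by their transitions.

**Definition 1 (cf. [7, Definitions 1 and 3]).** A *deterministic wta* $M=(Q,\Sigma,\mathcal A,F,\mu)$ has a finite set $Q$ of states, a set $F\subseteq Q$ of final states, and transitions $\tau=(\sigma(q_1,\dots,q_k)\to q)$ with weights $\mu(\tau)\neq0$. No two transitions have the same left-hand side. If $M$ has a run on $t$, then $\delta_M(t)$ is the state at the root, $\mathrm{wt}_M(t)$ is the product of the transition weights, and $h_M(t)=\log\mathrm{wt}_M(t)$. The *recognized series* $S(M)$ maps $t$ to $\mathrm{wt}_M(t)$ if $\delta_M(t)$ is defined and final, and to $0$ otherwise. We call $M$ *all-accepting* if $F=Q$.

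From now on, all wta are deterministic, and *minimal* refers to the number of states. A wta $M$ is *trim* if every state is reached by a live tree of $S(M)$. It then has a run exactly on the live trees. Every wta can be trimmed in polynomial time. We write $M^\circ$ for $M$ with all states made final.

**Definition 2.** Two series are *similar*, written $\psi\asymp\varphi$, if they have the same support and their quotient is finite-valued on it. Let $N$ be an all-accepting wta with $\operatorname{supp}(\psi)\subseteq\operatorname{supp}(S(N))$. Then $N$ is

- a *completion* of $\psi$ if $S(N)$ and $\psi$ agree on $\operatorname{supp}(\psi)$;
- a *weak completion* of $\psi$ if their quotient is finite-valued on $\operatorname{supp}(\psi)$; and
- *tight* if $S(N)$ vanishes on all dead trees of $\psi$.

For deterministically recognizable $\psi$, completions thus correspond to factorizations $\psi=S(N)\cdot\psi''$ in which $\psi''$ is deterministically recognizable and Boolean. For weak completions, $\psi''$ is finite-valued instead.

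**Lemma 3.** *Let $M$ be trim, and let $N$ be a wta that has a run on every tree of $\operatorname{supp}(S(M))$. Then $\mathrm{wt}_M/\mathrm{wt}_N$ is finite-valued on this support if and only if $h_M-h_N$ is finite-valued on the live trees of $S(M)$.*

*Proof.* The quotients lie in a finitely generated abelian group, which has only finitely many roots of unity. So applying $\log$ does not affect whether they are finite-valued, and it remains to pass from the support to all live trees. For each state of $M$, fix a context that takes it to a final state. If $c$ is the context fixed for $\delta_M(t)$, then $(h_M-h_N)(c[t])-(h_M-h_N)(t)$ depends only on the pair $(\delta_M(t),\delta_N(t))$. □

**Proposition 4.** *Let $M$ be trim. The tight weak completions of $S(M)$ are exactly the all-accepting wta $N$ with $S(N)\asymp S(M^\circ)$.*

*Proof.* The support of $S(N)$ is closed under subtrees. Hence both conditions require it to be the set of live trees of $S(M)$. By Lemma 3, applied to $M$ and to $M^\circ$, both then say that $h_M-h_N$ is finite-valued on this set. □

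We also need a test for finite-valuedness. It uses the loop argument familiar from the twins property [11]. Let $D$ be a wta with state set $Q$, all of whose states are reachable. A *step* is a transition $\sigma(q_1,\dots,q_k)\to q$ together with a position $i$. It leads from $q_i$ to $q$, and the $q_j$ with $j\ne i$ are its *side states*. The step is *cyclic* if a possibly empty sequence of steps leads from $q$ back to $q_i$. Let $Y(D)$ contain the side states of cyclic steps and all states from which steps lead to them.

A *loop* at $q$ is a context $c$ such that $\delta_D(t)=q$ implies $\delta_D(c[t])=q$. Its *weight* $h_D(c[t])-h_D(t)$ does not depend on the choice of such a tree $t$.

**Lemma 5.** *The following are equivalent.*

1. *$h_D$ is finite-valued.*
2. *Every loop has weight $0$.*
3. *There are $\alpha\colon Y(D)\to\Gamma$ and $\beta\colon Q\to\Gamma$ such that every transition $\tau=(\sigma(q_1,\dots,q_k)\to q)$ satisfies*

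$$
\begin{aligned}
\alpha(q)&=\log\mu(\tau)+\textstyle\sum_{j}\alpha(q_j)&&\text{if } q\in Y(D),\\
\beta(q)&=\log\mu(\tau)+\beta(q_i)+\textstyle\sum_{j\neq i}\alpha(q_j)&&\text{if the step }(\tau,i)\text{ is cyclic.}
\end{aligned}
$$

*Proof.* Iterating a loop shows that 1 implies 2. Under 2, deleting loops reduces every tree with a run to one of height at most $\operatorname{card}(Q)$ without changing $h_D$, which gives 1.

Assume 3. By induction, $h_D(t)=\alpha(\delta_D(t))$ whenever $\delta_D(t)\in Y(D)$. All steps between the hole and the root of a loop are cyclic, so the weight of the loop telescopes to $0$.

Finally, assume 2 and let $y\in Y(D)$. Some loop contains, away from the path to its hole, a subtree with state $y$. Exchanging it for any other tree with state $y$ gives another loop. Hence all these trees have the same value under $h_D$, which we call $\alpha(y)$. The first group of equations follows. Now give each cyclic step the length $\log\mu(\tau)+\sum_{j\ne i}\alpha(q_j)$. Closed walks have length $0$. We can therefore let $\beta(q)$ be the length of any walk to $q$ from a fixed state of its strongly connected component. □

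Let us apply the lemma to the reachable product of two trim wta with the same support, weighted by the quotients of their weights. If their series are not similar, then some loop has nonzero weight and can be pumped. So for deterministically recognizable real series, $\psi\asymp\varphi$ holds if and only if $C^{-1}|\psi|\le|\varphi|\le C|\psi|$ for some constant $C>0$.

## 4 Minimization Algorithm

We fix a trim wta $M$, let $\psi=S(M)$, and drop the index from $\delta_M$ and $h_M$. For every state $q$ we fix a tree $u_q$ with $\delta(u_q)=q$. A *competitor* is a trim wta $N$ with $S(N)\asymp\psi$. Our first task is to find the structure that all competitors share.

**Definition 6.** Let $t$ and $u$ be live. An element $a\in\Gamma$ is an *offset* of $(t,u)$ if

1. $c[t]\in\operatorname{supp}(\psi)\iff c[u]\in\operatorname{supp}(\psi)$ for every multicontext $c$; and
2. $h(c[t])-h(c[u])-|c|\,a$ is finite-valued as $c$ ranges over the multicontexts for which $c[t]$ is live.

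We write $t\approx u$ if an offset exists. A live tree $t$ is *repeatable* if $c[t]$ is live for multicontexts $c$ with arbitrarily many holes. Otherwise it is *rare*.

By the first condition, $c[t]$ is live if and only if $c[u]$ is live. So the expression in the second condition is defined.

**Lemma 7.**

1. *Offsets do not change if $M$ is replaced by a competitor.*
2. *If $N$ is a competitor and $\delta_N(t)=\delta_N(u)$, then $h_N(t)-h_N(u)$ is an offset of $(t,u)$.*
3. *The relation $\approx$ is an equivalence, and offsets of $(t,u)$ and $(u,v)$ add up to an offset of $(t,v)$. If $d$ is a context and $d[t]$ is live, then every offset of $(t,u)$ is an offset of $(d[t],d[u])$.*
4. *If $t$ is repeatable, then so are its subtrees and all $u\approx t$. In that case $(t,u)$ has exactly one offset, denoted by $\operatorname{off}(t,u)$.*

*Proof.* Item 1 follows from Lemma 3. For item 2, the runs of $N$ on $c[t]$ and $c[u]$ agree outside the substituted trees, so $h_N(c[t])-h_N(c[u])=|c|\,(h_N(t)-h_N(u))$.

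Item 3 holds because sums and negatives of finite-valued mappings are finite-valued, and because $c[d]$ is a multicontext with $|c|$ holes. The latter fact also shows that subtrees of repeatable trees are repeatable. Equivalent trees are live in the same multicontexts. Finally, if $a$ and $a'$ are offsets of a repeatable pair, then $j(a-a')$ takes finitely many values on an infinite set of integers $j$. Hence $a=a'$. □

By a *class* we always mean a class of $\approx$, and $[t]$ is the class of $t$. By item 2, all trees that reach a given state $q$ of a competitor lie in one class $[q]$. In particular, there are finitely many classes. We fix a tree $e_r$ in each class $r$.

A class $r$ *leads to* $r'$ if $d[e_r]\in r'$ for some context $d$. A *component* is a maximal set of classes that lead to each other. By item 4, the trees of a component are all repeatable or all rare, and we use these words for classes and components as well. The class of a node in a live tree is the class of its subtree. A rare node is *inner* if the class of one of its children lies in the same component as its own class. Otherwise it is an *entry*.

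**Lemma 8.** *If a node of a live tree and one of its children have their classes in the same component, then all siblings of that child are repeatable. Moreover, the number of entries in a live tree is bounded by a constant.*

*Proof.* Write the subtree at the node as $x[t]$, where $t$ is the child. There is a context $d$ with $d[x[t]]\approx t$. For $\ell=d[x]$, all trees $\ell^j[t]$ are live by Lemma 7(3). They contain $j$ disjoint copies of every sibling of $t$.

Two entries of the same class $r$ cannot lie on a common path, since the upper one would then be inner. Replacing the subtrees at all entries of class $r$ by $e_r$, one after another, keeps the tree live. Since $e_r$ is rare, their number is bounded. □

So an inner node has exactly one rare child, and a rare component behaves like a string automaton. Let us make this precise for a rare component $K$. For $r\in K$, let $X_r$ be the set of contexts

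$$x=\sigma(e_{r_1},\dots,e_{r_{i-1}},\Box,e_{r_{i+1}},\dots,e_{r_k})$$

such that $x[e_r]$ is live and has its class in $K$. We call these contexts *letters*.

The *$K$-graph* of a competitor $N$ has as vertices the states $p$ with $[p]\in K$. For each $x\in X_{[p]}$, it has an edge from $p$ to $px=\delta_N(x[t])$ with weight $w_N(p,x)=h_N(x[t])-h_N(t)$, where $t$ is any tree with $\delta_N(t)=p$. We write $w$ for $w_M$. The notation extends to words $\xi$ of letters that label a walk, and we identify such a word with the composition of its letters.

A context that leads from one class of $K$ to another can be split into contexts of depth one. Replacing their side trees by the trees $e_r$ turns them into letters. Consequently, every terminal set of a $K$-graph contains a state of every class of $K$. Moreover, either all $X_r$ with $r\in K$ are nonempty, or $K$ is a single class without letters.

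The next lemma is the existence and uniqueness of the bias of an irreducible Markov reward chain, with rewards in $V$.

**Lemma 9 (cf. [13, Chapter 8]).** *Let $Z$ be a finite strongly connected multigraph in which every vertex has an outgoing edge. All means below are taken over the edges $z\to z'$ that leave a vertex $z$.*

1. *If $\theta\colon Z\to V$ is such that the mean of $\theta(z')-\theta(z)$ is independent of $z$, then $\theta$ is constant.*
2. *For all edge weights $w$ in $V$, there is a potential $\lambda\colon Z\to V$ such that the mean of $\hat w=w+\lambda(z')-\lambda(z)$ is independent of $z$.*

*Proof.* For item 1, we may apply linear functionals and assume that $V=\mathbb Q$. The common mean is at most $0$ at a maximum of $\theta$ and at least $0$ at a minimum. So it is $0$, all successors of a maximum are maxima, and $\theta$ is constant.

For item 2, consider the linear map $\mathbb Q^Z\times\mathbb Q\to\mathbb Q^Z$ that sends $(\lambda,g)$ to $z\mapsto g-\operatorname{mean}(\lambda(z')-\lambda(z))$. Its kernel has dimension 1 by item 1, so it is onto. It remains onto after tensoring with $V$. Take a preimage of $z\mapsto\operatorname{mean}(w)$. □

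For each rare component $K$, we choose a terminal set $Z_K$ in the $K$-graph of $M$ and a potential $\lambda$ on it. If $K$ has no letters, then $Z_K$ is a single state and we put $\lambda=0$. Let $\sim$ be the largest relation on $Z_K$ such that $p\sim q$ implies

$$[p]=[q]\quad\text{and}\quad\lambda(p)-\lambda(q)\in\Gamma, \tag{1}$$

$$\hat w(p,x)=\hat w(q,x)\quad\text{and}\quad px\sim qx\qquad\text{for all }x\in X_{[p]}. \tag{2}$$

This is the usual state equivalence of a Mealy machine with outputs $\hat w$ and initial partition (1). We fix a representative in each of its blocks and write $\overline p$ for the representative of $p$.

**Definition 10.** The *core* of $M$ is the following wta $B$. Its states are the repeatable classes and the representatives $\overline p$ of all rare components. Each state has an evident class, and it is final if this class is contained in $\operatorname{supp}(\psi)$.

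Let $b_1,\dots,b_k$ be states with classes $r_1,\dots,r_k$, and let $s=\sigma(e_{r_1},\dots,e_{r_k})$. There is a transition with left-hand side $\sigma(b_1,\dots,b_k)$ if and only if $s$ is live. With $r=[s]$, its target and the logarithm of its weight are as follows.

1. If $r$ is repeatable, they are $r$ and $\operatorname{off}(s,e_r)$.
2. If the root of $s$ is inner, let $i$ be the position of its rare child. Let $p=b_i$, and let $x$ be the letter obtained by replacing that child by $\Box$. They are $\overline{px}$ and $w(p,x)+\lambda(px)-\lambda(\overline{px})$.
3. If the root of $s$ is an entry, they are any state of class $r$ and $0$.

The value in the second case lies in $\Gamma$ by (1), and any weight with the prescribed logarithm may be used. Algorithm 1 summarizes the construction.

**Algorithm 1** Compute the core of a trim wta $M$

```
1: compute ≈, the repeatable classes, their offsets, and the components
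2: for all rare components K do
3:     Z_K ← a terminal set of the K-graph of M
4:     λ ← a potential on Z_K                      {Lemma 9}
5:     compute ∼ on Z_K                            {refine (1) by (2)}
6: return the wta of Definition 10
```

By induction, $B$ has a run exactly on the live trees, and $\delta_B(t)$ has class $[t]$. Hence $S(B)$ and $\psi$ have the same support. Some state of every component is reachable. Since $Z_K$ is strongly connected, letters lead from any of its representatives to all others. Thus $B$ is trim. We show next that it is a competitor.

**Lemma 11.** $S(B)\asymp\psi$.

*Proof.* By Lemma 3, we must show that $h-h_B$ is finite-valued on the live trees. Induction with Lemma 7(3) gives

$$h_B(v)=\operatorname{off}(v,e_{[v]})\qquad\text{for every repeatable tree }v. \tag{3}$$

In particular, $h_B(e_r)=0$ for repeatable $r$.

Let $t$ be live, and obtain $t'$ by replacing each maximal repeatable subtree $v$ by $e_{[v]}$. By (3), this decreases $h_B$ by the sum of the offsets $\operatorname{off}(v,e_{[v]})$. To find the effect on $h$, we perform the replacement in two stages. First we replace each $v$ by $u_{\delta(v)}$, which decreases $h$ by exactly $\operatorname{off}(v,u_{\delta(v)})$. Then, for one state $q$ after another, we simultaneously replace all the inserted copies of $u_q$ by $e_{[q]}$. By Definition 6, this decreases $h$ by $\operatorname{off}(u_q,e_{[q]})$ per copy, up to a total error from a finite set that depends only on $q$. Since offsets add, $(h-h_B)(t)-(h-h_B)(t')$ is finite-valued.

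It remains to consider the trees $t'$. Only finitely many of them are repeatable. In the others, Lemma 8 partitions the rare nodes into a bounded number of chains. Each chain consists of an entry and the consecutive inner nodes above it, and these inner nodes spell a word $\xi$ of letters. We charge every maximal repeatable subtree to the chain of its parent.

Fix a chain, and let $p$ and $b$ be the states of $M$ and $B$ at its entry. The chain contributes $w(p,\xi)$ to $h$, plus a term from a finite set for the entry and its repeatable children. In $B$, the entry and these children contribute $0$. A letter $x$ read in a representative $q$ contributes $\hat w(q,x)+\lambda(q)-\lambda(\overline{qx})$. By (2), the chain therefore contributes

$$\hat w(b,\xi)+\lambda(b)-\lambda(\overline{b\xi})=w(b,\xi)+\lambda(b\xi)-\lambda(\overline{b\xi})$$

to $h_B$. The last two terms are finite-valued. Moreover,

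$$w(p,\xi)-w(b,\xi)=h(\xi[u_p])-h(\xi[u_b])-h(u_p)+h(u_b)$$

is finite-valued because $u_p\approx u_b$. So each of the boundedly many chains contributes an element of a fixed finite set to $h-h_B$. □

The following lemma is the reason for our choice of potential.

**Lemma 12.** *For every class $r$, every competitor $N$ has at least as many states of class $r$ as $B$.*

*Proof.* The state $\delta_N(e_r)$ has class $r$. This settles repeatable classes and components without letters. Let $K$ be a rare component with letters.

Consider the pairs $(p,p')$ in which $p\in Z_K$ and $p'$ is a state of $N$ with $[p']=[p]$. For every $x\in X_{[p]}$, draw an edge to $(px,p'x)$. Let $Z$ be a terminal set of this graph. Its projections are terminal sets of the two $K$-graphs, so the first projection is $Z_K$. On the second, choose a potential $\lambda'$ for $w_N$ by Lemma 9, and let $\hat w_N$ be the resulting weights.

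Let $\xi$ label a closed walk at $(p,p')\in Z$, and let $\delta_N(v)=p'$. For every $j\in\mathbb N$,

$$j\,\bigl(w(p,\xi)-w_N(p',\xi)\bigr)=h(\xi^j[u_p])-h_N(\xi^j[v])-h(u_p)+h_N(v).$$

The right-hand side is finite-valued, because $u_p\approx v$ and $h-h_N$ is finite-valued. Hence $w(p,\xi)=w_N(p',\xi)$. As $Z$ is strongly connected, there is a mapping $\phi\colon Z\to\Gamma$ with

$$w(p,x)-w_N(p',x)=\phi(px,p'x)-\phi(p,p')$$

on all edges. For $\theta(p,p')=\phi(p,p')+\lambda(p)-\lambda'(p')$ we obtain

$$\hat w(p,x)-\hat w_N(p',x)=\theta(px,p'x)-\theta(p,p').$$

The mean of the left-hand side over $x\in X_{[p]}$ does not depend on $(p,p')$. By Lemma 9(1), $\theta$ is constant. Thus $\hat w(p,x)=\hat w_N(p',x)$ throughout $Z$.

Now suppose that $(p,p')$ and $(q,p')$ both belong to $Z$. Then $[p]=[q]$, and $\lambda(p)-\lambda(q)=\phi(q,p')-\phi(p,p')\in\Gamma$. For every letter $x\in X_{[p]}$, we have $\hat w(p,x)=\hat w(q,x)$, and $px$ and $qx$ have the common partner $p'x$. So the relation of having a common partner satisfies (1) and (2), and it is contained in $\sim$. Every representative has a partner of its own class, and distinct representatives have distinct partners. □

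**Theorem 13.** *Among all deterministic wta whose series is similar to $S(M)$, the core of $M$ has the fewest states and the fewest transitions. The core of $M^\circ$ is a minimal tight weak completion of $S(M)$.*

*Proof.* Trimming only removes states and transitions, so it suffices to consider competitors. Lemmata 11 and 12 give the claim for states. A competitor has a transition with left-hand side $\sigma(q_1,\dots,q_k)$ exactly if $\sigma(e_{[q_1]},\dots,e_{[q_k]})$ is live. So Lemma 12 gives the claim for transitions as well. The core of $M^\circ$ is all-accepting, and Proposition 4 yields the last statement. □

We now return to exact completions.

**Theorem 14.** *Let $1$ be the only root of unity of $\mathcal A$. Suppose that $M$ has exactly one final state, that $\psi=S(M)$ has no dead tree, and that $\Sigma$ has a symbol of rank at least 2.*

1. *The core of $M^\circ$ can be reweighted into a completion $N$ of $\psi$, which is minimal even among the weak completions.*
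2. *Every minimal completion $N'$ has the transitions of $N$, up to weights and renaming of states. The quotient $(S(N'),t)/(S(N),t)$ depends only on $\delta_N(t)$.*
3. *The reachable part of the product of $N$ and the minimal Boolean wta for $\operatorname{supp}(\psi)$ is a minimal wta recognizing $\psi$.*

*Proof.* We apply the preceding development to $M^\circ$. All trees are live, and there are multicontexts with arbitrarily many holes. So all trees are repeatable, and the states of the core are the classes. Let $f$ be the final state of $M$, and choose $e_{[f]}=u_f$.

We obtain $N$ by adding $h(e_r)-\sum_ih(e_{r_i})$ to the logarithm of the weight of each transition $\sigma(r_1,\dots,r_k)\to r$. By (3) and telescoping,

$$h_N(t)=\operatorname{off}(t,e_{[t]})+h(e_{[t]}).$$

If $t\in\operatorname{supp}(\psi)$, then $\delta(t)=f$, so $\operatorname{off}(t,u_f)=h(t)-h(u_f)$ and $h_N(t)=h(t)$. Since $\log$ is injective, $N$ is a completion. Without dead trees, every weak completion is tight. So Theorem 13 proves item 1.

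A minimal completion $N'$ is trim, and hence a competitor of $M^\circ$ with exactly one state per class. We may thus assume that $\delta_{N'}(t)=[t]$. By Lemma 7(2) and (4), $h_{N'}(t)=\operatorname{off}(t,e_{[t]})+h_{N'}(e_{[t]})$. This proves item 2.

Finally, let $M_0$ be a minimal wta recognizing $\psi$. By Proposition 4, $M_0^\circ$ is a competitor of $M^\circ$, so $\delta_{M_0}(t)$ determines $[t]=\delta_N(t)$. It also determines the state of the minimal Boolean wta on $t$. The reachable product therefore has at most as many states as $M_0$, and it recognizes $\psi$. □

We do not know whether minimal completions can be found efficiently in this situation when $\mathcal A$ has nontrivial roots of unity. Theorem 13 needs no such restriction.

## 5 Two examples

The first example shows that the index of $\approx$ does not determine the size of the core.

*Example 15.* We use the tropical semifield $(\mathbb Z\cup\{\infty\},\min,+,\infty,0)$, so $\Gamma=\mathbb Z$. Strings over $\{a,b\}$ are read as monadic trees from the leaf upward. Let $\psi$ count the occurrences of $aba$ and $abb$. Its minimal wta has three states $p_0,p_1,p_2$, all final, and starts in $p_0$. The symbol $a$ always leads to $p_1$. The symbol $b$ leads from $p_1$ to $p_2$, and from the other states to $p_0$. Transitions leaving $p_2$ have weight 1, and all others have weight 0.

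There is a single class, which is rare, and the three states form a terminal set. The following potential makes every mean equal to $1/4$.

| state | $\lambda$ | $\hat w(\cdot,a)$ | $\hat w(\cdot,b)$ |
|---|---|---|---|
| $p_0$ | $0$ | $1/2$ | $0$ |
| $p_1$ | $1/2$ | $0$ | $1/2$ |
| $p_2$ | $1$ | $1/2$ | $0$ |

Hence $p_0\sim p_2$, and the core has the states $p_0$ and $p_1$. Its $b$-transition from $p_1$ to $p_0$ has weight $0+\lambda(p_2)-\lambda(p_0)=1$, and all other weights are 0. So the core counts the occurrences of $ab$, which differs from $\psi$ by at most 1. No wta with one state has bounded error. ∎

The second example shows that the optimum depends on the available roots. In contrast, the size of a minimal wta does not change when the semifield is enlarged.

*Example 16.* Let $\Sigma$ consist of one binary and one nullary symbol, let $k\ge2$, and let $\ell(t)$ be the number of leaves of $t$. Put $(\psi,t)=2^{\ell(t)/k}$ if $k$ divides $\ell(t)$, and $(\psi,t)=0$ otherwise. A minimal wta $M$ counts leaves modulo $k$ and has $\mathrm{wt}_M(t)=2^{\lfloor\ell(t)/k\rfloor}$. It has one final state, and no tree is dead.

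For $M^\circ$, the only possible offset of $(t,u)$ is $\frac{\ell(t)-\ell(u)}{k}\log2$. Over the nonnegative reals it always lies in $\Gamma$. The minimal completion then has one state and assigns the weight $2^{1/k}$ to each leaf. Over the nonnegative rationals it lies in $\Gamma$ only if $k$ divides $\ell(t)-\ell(u)$, and even a weak completion needs $k$ states. ∎

## 6 Complexity analysis

As in [7], we count multiplication, inversion, and equality tests in $\mathcal A$ as single steps. In view of Example 16, we also need to take roots. We assume that we can test whether $\log a=0$, and that for an integer $j>0$ we can find $b$ with $j\log b=\log a$ or learn that none exists. Elements of $V$ are stored as fractions with numerator in $\Gamma$. Integers are charged by their length, and integer multiples in $\Gamma$ are computed by repeated doubling.

For the tropical semifields over $\mathbb Z$ and $\mathbb Q$, this is ordinary arithmetic. All values computed below are rational combinations of the input weights with coefficients of polynomial length, so in these cases the bit complexity is polynomial too.

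We choose the trees $u_q$ so that their direct subtrees are again of this form, and we store them with sharing. Each $e_r$ is chosen among them. All values $h(u_q)$ are then available in polynomial time.

**Proposition 17.** *A live tree $t$ is repeatable if and only if $\delta(t)\in Y(M)$. For states $p$ and $q$, we can decide in polynomial time whether $u_p\approx u_q$, and if so, compute an offset.*

*Proof.* If $\delta(t)\in Y(M)$, then $t$ occurs in a loop, away from the path to the hole. Iterating the loop gives trees with a run, which are live because $M$ is trim. Conversely, let $n$ be the number of states, let $\rho\ge2$ bound the ranks, and let $c[t]$ be live with $|c|>\rho^n$. Some path in $c$ has more than $n$ nodes at which at least two children contain holes. Two of these nodes have the same state in the run on $c[t]$. The step into the upper one along this path is cyclic, and one of its side subtrees contains a copy of $t$. So $\delta(t)\in Y(M)$.

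The first condition of Definition 6 says that $p$ and $q$ are equivalent in the underlying unweighted automaton, since holes can be treated one at a time. This is decidable in polynomial time (see [5]). Suppose that it holds, and treat $a$ as an unknown. Let $D$ be the reachable part of the following wta over $\Sigma\cup\{\Box\}$. Its states are pairs of states of $M$. Any two transitions of $M$ with the same symbol give a transition of $D$, weighted by the quotient of their weights. In addition, there is a transition $\Box\to(p,q)$ whose weight has logarithm $h(u_p)-h(u_q)-a$. Then $D$ has a run on $c$ exactly if $c[u_p]$ is live, and

$$h_D(c)=h(c[u_p])-h(c[u_q])-|c|\,a.$$

By Lemma 5, the offsets are the values of $a$ in the solutions of a linear system in $a$, $\alpha$, and $\beta$. This system has polynomial size, integer coefficients, and right-hand sides in $\Gamma$. The Smith normal form of an integer matrix and the corresponding unimodular transformations can be computed in polynomial time [6]. The resulting diagonal system is solved by zero tests and divisions by integers in $\Gamma$. □

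**Theorem 18.** *Algorithm 1 runs in polynomial time.*

*Proof.* Proposition 17 provides the classes and the repeatable ones among them. The components are found by graph search on the steps of $M$, with states replaced by their classes. Each letter of $X_r$ corresponds to a step of $M$ from $\delta(e_r)$, so the $K$-graphs have polynomial size. The potentials are obtained by Gaussian elimination on rational matrices, and $\sim$ by partition refinement.

To list the transitions of the core, we go through the transitions of $M$ whose source states all have the form $\delta(e_r)$. For each, we list all tuples of core states with the same classes. By Theorem 13, this gives at most as many transitions as $M$ has. The offsets needed in Definition 10 are

$$\operatorname{off}(s,e_r)=h(s)-h(u_{\delta(s)})+\operatorname{off}(u_{\delta(s)},e_r).\qquad\square$$

A *deterministic limit-average automaton* is a complete deterministic string automaton with rational transition weights. It maps an infinite word to the limit superior of the average weights of its prefixes.

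**Corollary 19.** *The minimal tight weak completion of Theorem 13 and the minimal completion of Theorem 14 can be computed from $M$ in polynomial time. They can also be learned from coefficient and equivalence queries for $\psi$, in time polynomial in the sizes of a minimal wta for $\psi$ and of the counterexamples. Moreover, a minimal equivalent deterministic limit-average automaton can be computed from a given one in polynomial time.*

*Proof.* The first statement follows from Theorem 18. For the second, we first run the learner of [7, Corollary 17 and Theorem 21], which returns a minimal wta for $\psi$ within the stated time. Its states are the live Myhill-Nerode classes [2], so it has one final state whenever $M$ does.

For the third, view limit-average automata as all-accepting monadic wta over the tropical semifield of rationals. Similar series give the same limit averages. If two series are not similar, then by Lemma 5 the product automaton has a reachable cycle on which the two total weights differ. Repeating this cycle forever gives a word with two different values. So equivalence coincides with similarity, and the core is a minimal equivalent automaton. □

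Finally, we show that the three structural conditions of Theorem 14 and the tightness in Theorem 13 cannot be dropped. The reductions follow the classical use of graph colouring for incompletely specified machines [12]. The alphabet is part of the input.

**Theorem 20.** *Let $\mathcal A$ contain a nonzero element $g$ that is not a root of unity, and let $\varepsilon>0$. Given a wta with $n$ states, it is NP-hard to approximate the number of states of a minimal completion within $n^{1-\varepsilon}$, whether or not tightness is required. This holds in each of the following cases:*

1. *one final state, no dead tree, and all ranks at most 1;*
2. *one final state and a binary symbol;*
3. *two final states, no dead tree, and a binary symbol.*

*It is also NP-hard to approximate the number of states of a minimal weak completion within $n^{1-\varepsilon}$ if tightness is not required.*

*Proof.* For every $\varepsilon'>0$, it is NP-hard to approximate the chromatic number $\chi$ of a graph with vertex set $W$ within $\operatorname{card}(W)^{1-\varepsilon'}$ [14]. It therefore suffices to construct wta with at most $\operatorname{card}(W)+3$ states for which the optimum lies between $\chi$ and $\chi+3$.

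Orient the edges arbitrarily, and fix a proper colouring with $\chi$ colours. Every vertex is a nullary symbol and leads to a non-final state of the same name. There is a unary symbol $\gamma$ and, for every edge $(u,v)$, a unary symbol $\gamma_{uv}$. In the completions below, each vertex leads to a state for its colour. Unspecified weights are 1.

*Case 1.* Add a final state $y$ and a non-final state $z$, which every unary symbol swaps. The symbol $\gamma$ takes all vertices to $y$. The symbol $\gamma_{uv}$ takes $u$ to $y$, takes $v$ to $y$ with weight $g$, and takes all other vertices to $z$. No tree is dead. If the ends of an edge $(u,v)$ reached the same state in a completion, then

$$1=\frac{(\psi,\gamma_{uv}(u))}{(\psi,\gamma(u))}=\frac{(\psi,\gamma_{uv}(v))}{(\psi,\gamma(v))}=g. \tag{4}$$

So every completion has at least $\chi$ states.

Conversely, take the colours and three states $o,y',z'$. Let $\gamma_{uv}$ take the colour of $v$ to $y'$ with weight $g$. All other unary transitions from colours or from $o$ lead to $o$. Every unary symbol takes $y'$ to $z'$ with weight $g^{-1}$, and $z'$ to $y'$ with weight $g$. A tree now has weight $g$ if it consists of an even number of unary symbols above some $\gamma_{uv}(v')$, where $v'$ has the colour of $v$. All other trees have weight 1. As $v'\ne u$, a tree of the first kind lies in the support only if $v'=v$. These are exactly the trees with coefficient $g$, so we have a completion.

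*Case 2.* Add a binary symbol without transitions to Case 1. The lower bound persists, and the completion just constructed is tight.

*Case 3.* Add a binary symbol, final states $y$ and $z$, and a non-final state $o$ to the common part. Let $\gamma_{uv}$ take $v$ to $z$ and every vertex other than $u$ and $v$ to $o$. All remaining non-nullary left-hand sides lead to $y$. Choose the weights so that trees reaching $z$ have weight $g$ and all others have weight 1. Since $\gamma(t)$ always reaches $y$, no tree is dead. The lower bound follows again from (4). For a completion, take the colours, $y$, and $z$. Let $\gamma_{uv}$ take the colour of $v$ to $z$, let all other non-nullary left-hand sides lead to $y$, and choose the weights by the same rule.

*Weak completions.* Add final states $y$ and $z$ to the common part, and only the transitions $\gamma_{uv}(u)\to y$, $\gamma_{uv}(v)\to z$, $\gamma(y)\to y$, and $\gamma(z)\to z$. The last has weight $g$. The coefficients of $\gamma^j(\gamma_{uv}(v))$ and $\gamma^j(\gamma_{uv}(u))$ have the quotient $g^j$, which takes infinitely many values. In a wta in which $u$ and $v$ reach the same state, the quotient of their weights is independent of $j$. So every weak completion has at least $\chi$ states. Replacing the vertex states by their colours and making all states final gives one with $\chi+2$ states. □

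## References

1. Dana Angluin. Learning regular sets from queries and counterexamples. *Inform. and Comput.*, 75(2):87–106, 1987.
2. Björn Borchardt. The Myhill-Nerode theorem for recognizable tree series. In *Proc. 7th Int. Conf. Developments in Language Theory*, volume 2710 of LNCS, pages 146–158. Springer, 2003.
3. Dmitry Chistikov, Stefan Kiefer, Andrzej S. Murawski, and David Purser. The big-O problem. *Log. Methods Comput. Sci.*, 18(1), 2022.
4. Frank Drewes and Heiko Vogler. Learning deterministically recognizable tree series. *J. Autom. Lang. Combin.*, 12(3):332–354, 2007.
5. Thomas Hanneforth, Andreas Maletti, and Daniel Quernheim. Pushing for weighted tree automata. *Log. Methods Comput. Sci.*, 14(1), 2018.
6. Ravindran Kannan and Achim Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. *SIAM J. Comput.*, 8(4):499–507, 1979.
7. Andreas Maletti. Learning deterministically recognizable tree series — revisited. In *Proc. 2nd Int. Conf. Algebraic Informatics*, volume 4728 of LNCS, pages 218–235. Springer, 2007.
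8. Andreas Maletti. Minimizing deterministic weighted tree automata. *Inform. and Comput.*, 207(11):1284–1299, 2009.
9. Andreas Maletti and Daniel Quernheim. Hyper-minimization for deterministic weighted tree automata. In *Proc. Automata and Formal Languages*, volume 151 of EPTCS, pages 314–326, 2014.
10. Jakub Michaliszyn and Jan Otop. Minimization of limit-average automata. In *Proc. 30th Int. Joint Conf. Artificial Intelligence*, pages 2819–2825, 2021.
11. Mehryar Mohri. Finite-state transducers in language and speech processing. *Comput. Linguist.*, 23(2):269–311, 1997.
12. Charles P. Pfleeger. State reduction in incompletely specified finite-state machines. *IEEE Trans. Comput.*, C-22(12):1099–1102, 1973.
13. Martin L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.
14. David Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3:103–128, 2007.
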